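# When Do Portfolio Choices Identify a Distortion Riskmetric?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for eliciting a distortion riskmetric rely on a finite list of candidates or on freely designed lotteries. We determine what is revealed when an agent only ranks portfolios of traded assets. The market contains cash and arbitrarily many i.i.d. assets. Their law has an exponential moment and is bounded, or infinitely divisible, or of nonzero skewness. The distortion function $h$ may be non-monotone and discontinuous, provided that it is Hölder continuous at $0$ and $1$. We prove a trichotomy, in which identification is up to scale and null sets. An asymmetric law identifies $h$. A symmetric non-Gaussian law identifies $h(t)+h(1-t)$ but not $h$. A Gaussian law identifies only the risks of a constant and of a standard normal loss. For bounded asymmetric assets and normalized Lipschitz distortions, we also recover $h$ to uniform accuracy $\varepsilon$ from $\widetilde O(\varepsilon^{-8})$ comparisons between portfolios and cash, when each answer is correct with probability at least a known $\bar P>1/2$. The estimate is then valid for all subsequent decision problems with bounded losses.

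## 1. Introduction

A risk-sensitive policy can be personalized only after the agent's risk objective has been identified. Liu, Liu and Wei (2026) proposed an elicit-to-optimize framework for the distortion riskmetrics of Wang, Wang and Wei (2020), and proved exponential convergence under noisy answers. They work with finitely many candidates, because distinct distortion functions can order the available actions in the same way. Their distinguishing lotteries are constructed without market constraints, whereas their experiments use traded stocks. Cheng, Coache and Jaimungal (2023) identify a nonparametric spectral risk measure, again with designed lotteries. This leaves open whether the actions that a market offers can identify the riskmetric at all.

For expected utility, the corresponding question is the classical recoverability problem of Green, Lau and Polemarchakis (1979) and Dybvig and Polemarchakis (1981). There, cash and one risky asset suffice under regularity conditions, because varying wealth moves the agent along the utility function. This mechanism is absent for distortion riskmetrics, which are translation equivariant and positively homogeneous. Information can come only from changes in the shape of the loss distribution. In elliptical markets the shape never changes (Chamberlain 1983). We know of no previous identification theorem for distortion riskmetrics from portfolio choices.

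In this paper, we show that diversification supplies the missing information. We perturb a well-diversified portfolio by two groups of small positions. Their interaction produces linear recurrences for the Hermite moments of the distortion function, one for each pair of nonzero cumulants of the assets. The difficulty is that many cumulants may vanish. For bounded assets, we use the zeros of the moment generating function to show that enough cumulants survive, and then prove that the surviving recurrences have no common nonzero solution.

There are three contributions. (i) Theorem 1 establishes the trichotomy for distortions that are Hölder continuous at the endpoints. It covers every bounded law, so for bounded i.i.d. assets this class is identified if and only if the law is asymmetric. (ii) Theorem 2 shows that a Gaussian asset and one independent light-tailed asset suffice if the latter has no vanishing cumulant. In particular, conditioning on one scenario restores identification in a two-asset Gaussian market. (iii) Theorem 3 gives a noise-robust procedure with polynomially many questions and a guarantee for the optimized policy, for bounded asymmetric assets and normalized Lipschitz distortions.

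Section 2 fixes notation. Section 3 proves the identification results, and Section 4 treats noisy answers and optimization. Section 5 gives examples, and Section 6 concludes.

## 2. Notation and Preliminaries

Let $\mathcal H$ be the set of functions $h:[0,1]\to\mathbb R$ of bounded variation with $h(0)=0$. The distortion riskmetric of a loss $Y$ is

$$
\rho_h(Y)=\int_{-\infty}^0\big(h(\mathbb P(Y\ge w))-h(1)\big)\,dw+\int_0^\infty h(\mathbb P(Y\ge w))\,dw. \tag{1}
$$

It is linear in $h$, and $\rho_h(c+aY)=ch(1)+a\rho_h(Y)$ for $a\ge0$. For an event $E$ of positive probability, the conditional riskmetric $\rho_{h|E}$ is obtained by replacing $\mathbb P$ with $\mathbb P(\cdot\mid E)$.

Let $\mathcal H_0$ be the linear space of $h\in\mathcal H$ such that, for some $C,\gamma>0$,

$$
|h(t)|+|h(1)-h(1-t)|\le Ct^\gamma,\qquad t\in[0,1]. \tag{2}
$$

This class contains VaR, ES, RVaR, GlueVaR, the inter-quantile and inter-ES ranges, and the Gini deviation. It excludes the essential supremum and the range. We say that $Y$ *has an exponential moment* if $\mathbb Ee^{\theta|Y|}<\infty$ for some $\theta>0$. The constant $C$ may change from line to line.

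**Lemma 1.** *Suppose that $Y_d\to Y$ in law, that $\sup_d\mathbb Ee^{\theta|Y_d|}<\infty$ for some $\theta>0$, and that the distribution function of $Y$ is continuous and strictly increasing on $\mathbb R$. Then $\rho_h(Y_d)\to\rho_h(Y)$ for all $h\in\mathcal H_0$.*

*Proof of Lemma 1.* For every $w$ we have $\mathbb P(Y_d\ge w)\to\mathbb P(Y\ge w)$. The limit is a continuity point of $h$ for all but countably many $w$. By (2) and Markov's inequality, the integrands in (1) are dominated by $Ce^{-\gamma\theta|w|}$. ∎

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The Hermite polynomials are defined by $\mathrm{He}_n\varphi=(-\partial)^n\varphi$. We use the standard facts $\mathrm{He}_{n+1}=(z-\partial)\mathrm{He}_n$, $|\mathrm{He}_n(z)|\le(|z|+n)^n$, and

$$
\mathrm{He}_m\mathrm{He}_n=\sum_{j\ge0}j!\binom mj\binom nj\mathrm{He}_{m+n-2j}. \tag{3}
$$

## 3. Identification from Portfolio Choices

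### 3.1. Setup

The asset losses $\xi_1,\xi_2,\dots$ are independent copies of a nondegenerate variable $\xi$ with an exponential moment. The available actions are the long-only portfolios

$$
\mathcal P=\Big\{c+\sum_{i=1}^da_i\xi_i:\ d\ge1,\ c\in\mathbb R,\ a_i\ge0\Big\}.
$$

One can also read $a_i$ as a deterministic position in period $i$ in a single asset with i.i.d. price changes. We normalize $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$, which does not change $\mathcal P$. The law is *symmetric* if $\xi$ and $-\xi$ are equally distributed. Write

$$
M(s)=\mathbb Ee^{s\xi},\qquad \log M(s)=\sum_{k\ge2}\kappa_k\frac{s^k}{k!},\qquad K=\{k\ge2:\kappa_k\ne0\}.
$$

The law is symmetric exactly when $K$ contains no odd number.

Two distortions $h,\tilde h$ *rank a set of losses alike* if $\rho_h(Y)\le\rho_h(Y')\iff\rho_{\tilde h}(Y)\le\rho_{\tilde h}(Y')$ on that set. The next lemma converts this ordinal information into an equation.

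**Lemma 2.** *Let $\mathcal Q$ be a set of losses with exponential moments that contains the constants and is closed under positive scaling. If $h,\tilde h\in\mathcal H_0$ rank $\mathcal Q$ alike, there are $\lambda_\pm>0$ such that $g_\pm=\tilde h-\lambda_\pm h$ satisfy $g_\pm(1)=0$ and*

$$
\rho_{g_+}(Y)\,\rho_{g_-}(Y)=0,\qquad Y\in\mathcal Q.
$$

*Proof of Lemma 2.* Comparing constants shows that $h(1)$ and $\tilde h(1)$ have the same sign. If $h(1)\ne0$, then $Y$ is indifferent to the constant $\rho_h(Y)/h(1)$, and we take $\lambda_\pm=\tilde h(1)/h(1)$.

Suppose that $h(1)=0$. Comparing with $0$ shows that $\rho_h(Y)$ and $\rho_{\tilde h}(Y)$ have the same sign. All losses $Y/\rho_h(Y)$ with $\rho_h(Y)>0$ are mutually indifferent, so $\rho_{\tilde h}/\rho_h$ is a constant $\lambda_+>0$ on $\{\rho_h>0\}$. Likewise it is a constant $\lambda_->0$ on $\{\rho_h<0\}$. If one of these sets is empty, set its constant to $1$. ∎

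### 3.2. Distinguishing Method

Let $Z$ be standard normal and independent of the assets. For integers $u,v\ge0$, let $U$ and $V$ be the sums of two disjoint groups of $u$ and $v$ assets. Our test losses are

$$
Y_{u,v}(x,y)=Z+xU+yV.
$$

For $x,y\ge0$, replacing $Z$ by the normalized sum $Z_d$ of $d$ further assets gives a member of $\mathcal P$. These portfolios satisfy the hypotheses of Lemma 1 as $d\to\infty$, by the central limit theorem and the boundedness of $M(\pm\theta/\sqrt d)^d$.

Fix $g\in\mathcal H_0$ with $g(1)=0$, and define

$$
\Lambda_{u,v}(x,y)=\rho_g(Y_{u,v}(x,y)),\qquad G(z)=g(1-\Phi(z)),
$$

$$
c_n=\int G\,\mathrm{He}_{n-1}'\,dz=(n-1)\int G\,\mathrm{He}_{n-2}\,dz,\qquad n\ge2.
$$

By (2), $G$ has Gaussian decay, so its Fourier transform is entire and its moments determine it almost everywhere. Hence

$$
\begin{aligned}
c_n=0\text{ for all even }n&\ \Longrightarrow\ g(t)+g(1-t)=0\ \text{ a.e.},\\
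c_n=0\text{ for all }n&\ \Longrightarrow\ g=0\ \text{ a.e.}
\end{aligned}\tag{4}
$$

For $k,l\ge2$, define the linear form

$$
R_{k,l}(c)=\sum_{j=1}^{\min(k,l)-1}j!\binom{k-1}{j}\binom{l-1}{j}c_{k+l-2j}.
$$

For $k\le l$, it involves $c_{l-k+2},c_{l-k+4},\dots,c_{l+k-2}$, each with a positive integer coefficient.

**Proposition 1.** *(i) The function $\Lambda_{u,v}$ is smooth on $[-1,1]^2$. The derivative $T_{k,l}(u,v)=\partial_x^k\partial_y^l\Lambda_{u,v}(0,0)$ is a polynomial of degree at most $k$ in $u$ and at most $l$ in $v$. For $k,l\ge2$, its coefficient of $uv$ is*

$$
-\kappa_k\kappa_lR_{k,l}(c).
$$

*(ii) Suppose that $\xi$ is bounded and $g$ is $2L$-Lipschitz. For $n\ge2$ and $u,v\le n$, all derivatives of $\Lambda_{u,v}$ of order at most $3n$ are bounded by $n^{Cn}$ on $[0,1/n]^2$. Here $C$ depends only on $L$ and the law of $\xi$.*

*Proof of Proposition 1.* Put $W=xU+yV$, $F(w;x,y)=\mathbb E\Phi(w-W)$ and $f=\partial_wF$. Define the smooth function $q(z;x,y)$ by $F(q;x,y)=\Phi(z)$. Then $q_z=\varphi(z)/f(q)$ and

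$$
\Lambda_{u,v}=\int g(1-F(w))\,dw=\int G(z)\,q_z\,dz. \tag{5}
$$

*Derivative bounds.* For a nonzero multi-index $\alpha=(\alpha_w,\alpha_x,\alpha_y)$, put

$$
r_\alpha=\frac{\partial^\alpha F}{f}=\pm\,\mathbb E\Big[U^{\alpha_x}V^{\alpha_y}\mathrm{He}_{|\alpha|-1}(w-W)\frac{\varphi(w-W)}{f}\Big].
$$

Write $e_w,e_x,e_y$ for the unit multi-indices. Since $q_x=-r_{e_x}(q)$, we have $\partial_x^k\partial_y^lq_z=q_zJ_{k,l}(q)$, where

$$
J_{0,0}=1,\qquad J_{k+1,l}=\partial_xJ_{k,l}-\partial_w(r_{e_x}J_{k,l}),
$$

and similarly for $y$. Moreover, $\partial_ir_\alpha=r_{\alpha+e_i}-r_\alpha r_{e_w+e_i}$.

Give $r_\alpha$ the weight $|\alpha|$. Differentiating a monomial of weight $p$ produces at most $2p$ monomials of weight at most $p+2$. Thus, for $N=k+l\ge1$, the function $J_{k,l}$ is a signed sum of at most $(12N)^N$ monomials of weight at most $3N$.

Fix $u,v$. Uniformly on $[-1,1]^2$ we have $f(w)\ge\frac12\varphi(|w|+C)$. Under the probability measure with density $\varphi(w-W)/f$, the event $\{|U|+|V|>s\}$ therefore has probability at most $C\exp((|w|+C)^2/2-\theta s)$. Its $p$th moment is consequently at most $C_p(1+|w|)^{2p}$, so every $r_\alpha$ grows at most polynomially in $w$. Since $g(1-F(w))$ decays exponentially,

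$$
\int|G|\,|\partial_x^k\partial_y^lq_z|\,dz=\int|g(1-F(w))|\,|J_{k,l}(w)|\,dw \tag{6}
$$

is bounded on $[-1,1]^2$ for all $k,l$. Fubini's theorem and the fundamental theorem of calculus now show that (5) can be differentiated under the integral to every order.

In the setting of (ii), let $|\xi|\le b$. Then $|W|\le2b$ and $|r_\alpha|\le(Cn(1+|w|))^{2|\alpha|}$ for $|\alpha|\le9n$. Hence, for $N\le3n$, the quantity (6) is at most

$$
(12N)^N(Cn)^{6N}\int Ce^{-|w|}(1+|w|)^{6N}\,dw\le n^{Cn}.
$$

*Taylor coefficients.* We use the expansion of Cornish and Fisher (1938). The Taylor series of $F$ in $(x,y)$ is

$$
F_t=\exp\Big(\sum_{k\ge2}t_k(-\partial_w)^k\Big)\Phi,\qquad t_k=\frac{\kappa_k}{k!}(ux^k+vy^k). \tag{7}
$$

The Taylor series of $q$ arises by the same substitution from the unique formal series $Q(t;z)=z+\cdots$ with $F_t(Q)=\Phi(z)$. The coefficients of $Q$ are polynomials in $z$, because every derivative of $\Phi$ is a polynomial multiple of $\varphi$. Implicit differentiation at $t=0$ gives $\partial_{t_k}Q=\mathrm{He}_{k-1}$ and

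$$
\begin{aligned}
\partial_{t_k}\partial_{t_l}Q
&=\mathrm{He}_{k+l-1}-\mathrm{He}_k\mathrm{He}_{l-1}-\mathrm{He}_{k-1}\mathrm{He}_l+z\,\mathrm{He}_{k-1}\mathrm{He}_{l-1}\\
&=\mathrm{He}_{k+l-1}-(z-\partial)(\mathrm{He}_{k-1}\mathrm{He}_{l-1})\\
&=-\sum_{j\ge1}j!\binom{k-1}j\binom{l-1}j\mathrm{He}_{k+l-1-2j},
\end{aligned}
$$

where the last step uses (3).

In (7), each factor $u$ carries a positive power of $x$, and each factor $v$ a positive power of $y$. This gives the degree bounds. A monomial of degree $r$ in $t$ becomes homogeneous of degree $r$ in $(u,v)$, so only the quadratic part of $Q$ contributes to $uv$. Substitution into (5) completes the proof. ∎

### 3.3. Cumulant Analysis

Proposition 1 gives access to $R_{k,l}(c)$ whenever $k,l\in K$. We now show that these forms determine the required entries of $c$.

**Definition 1.** A parity $e\in\{\text{even},\text{odd}\}$ is *covered* by $K$ if both of the following hold.

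(a) For every $r$, there are arbitrarily large $l\in K$ of parity $e$ such that $K$ contains all even integers within distance $r$ of $l$.

(b) There is a finite set $A\subset K$ with two properties. Every $n\ge2$ of parity $e$ satisfies $n+k-2\in K$ for some $k\in A$. Every sufficiently large $n$ of parity $e$ satisfies $n-k+2\in K$ for some $k\in A$.

**Proposition 2.** *Let $\xi$ be non-Gaussian and either bounded or infinitely divisible. Then the even parity is covered. If $\xi$ is asymmetric, the odd parity is also covered. For bounded $\xi$, the last requirement in (b) can be strengthened to $|\kappa_{n-k+2}|\ge1$.*

*Proof of Proposition 2.* First let $\xi$ be infinitely divisible with Lévy measure $\Pi\ne0$. Then $\Pi$ has an exponential moment outside $[-1,1]$, and $\kappa_k=\int y^k\,\Pi(dy)$ for $k\ge3$ (Sato 1999, Section 25). Thus $K$ contains all positive even integers.

If $K$ contains only finitely many odd integers, then for a large even $p$ the finite measure $y^p\,\Pi(dy)$ has an exponential moment and vanishing odd moments. It is therefore symmetric, and so are $\Pi$ and $\xi$. This proves (a) in both cases. For (b), let $A$ consist of one element of $K$ of parity $e$.

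Now let $|\xi|\le b$.

*Step 1: the zeros of $M$.* The facts in this step go back to Titchmarsh (1926); see Levin (1996) for the function theory. The function $M$ is entire of exponential type. Let $\nu$ run over its zeros, with multiplicity. Hadamard's factorization gives $\sum|\nu|^{-2}<\infty$ and

$$
\kappa_k=-(k-1)!\sum_\nu\nu^{-k},\qquad k\ge2. \tag{8}
$$

We have $\sum|\nu|^{-1}=\infty$. Otherwise $M(s)M(-s)=\prod(1-s^2/\nu^2)$ would be bounded by $e^{o(|s|)}$, whereas $M(s)M(-s)=\mathbb Ee^{s(\xi_1-\xi_2)}$ grows exponentially as $s\to+\infty$.

The functions $e^{-bs}M(s)$ and $e^{bs}M(s)$ are bounded in the right and left half-planes, respectively. The Blaschke condition gives $\sum|\operatorname{Re}\nu|/|\nu|^2<\infty$. Hence $\sum|\nu|^{-1}$ converges over the zeros outside any double sector around the imaginary axis.

*Step 2: arithmetic progressions.* On a progression $k=k_0+mj$ with $k_0\ge2$ and $j\ge0$, group the zeros by the value $\beta=\nu^{-m}$:

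$$
\sum_\nu\nu^{-k}=\sum_\beta a_\beta\beta^j,\qquad a_\beta=\sum_{\nu^{-m}=\beta}\nu^{-k_0}. \tag{9}
$$

We claim that some $a_\beta$ is nonzero if $k_0$ and $m$ are even. Suppose not, and let $\mu(\nu)$ denote the multiplicity of $\nu$. The zeros $\nu$ and $-\nu$ contribute to $a_\beta$ with the same phase, so the triangle inequality gives

$$
\mu(\nu)\le\sum_{\omega^m=1,\ \omega\ne\pm1}\mu(\omega\nu).
$$

If $\nu$ lies within angle $\pi/(2m)$ of the imaginary axis, all these points $\omega\nu$ lie outside that double sector. Thus $\sum|\nu|^{-1}$ converges inside the sector as well as outside it. This contradicts Step 1.

If $\xi$ is asymmetric, some $a_\beta$ is also nonzero for the progression $3+2j$, by (8).

*Step 3: dominant terms.* Consider a progression with some $a_\beta\ne0$. The numbers $\beta$ accumulate only at $0$, and $\sum|a_\beta|<\infty$. Among the $\beta$ with $a_\beta\ne0$, let $\sigma\omega_1,\dots,\sigma\omega_p$ be those of largest modulus $\sigma$, with coefficients $a_1,\dots,a_p$. Then (9) equals

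$$
\sigma^j\big(S(j)+o(1)\big),\qquad S(j)=\sum_{i=1}^pa_i\omega_i^j.
$$

The Vandermonde matrix of the $\omega_i$ is invertible, so $\max_{0\le i<p}|S(j+i)|$ is bounded away from $0$ uniformly in $j$. In view of the factorial in (8), the set $\{k:|\kappa_k|\ge1\}$ has bounded gaps in the progression.

Next, the closure of $\{(\omega_1^j,\dots,\omega_p^j):j\ge0\}$ is a compact subgroup of a torus. By the Kronecker–Weyl theorem, it has finitely many components, and each component is filled uniformly as $j$ runs through one residue class. On some component, the analytic function $\sum a_ix_i$ is not identically zero, so its zero set there has measure zero. In that residue class, the upper density of $\{j:|S(j)|\le\eta\}$ tends to $0$ with $\eta$. Therefore $K$ contains a subprogression, apart from a set of density zero.

*Step 4: conclusion.* Start with the progression $\mathcal A_{-1}$ of positive even integers. Given $\mathcal A_{i-1}$, apply Steps 2 and 3 to $\mathcal A_{i-1}+2i$. This gives a progression $\mathcal A_i\subset\mathcal A_{i-1}$ such that $k+2i\in K$ for all $k\in\mathcal A_i$ outside a set of density zero. For every $r$, there are thus infinitely many even $k$ with $k,k+2,\dots,k+2r\in K$.

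By Step 3, the set $\{k:|\kappa_k|\ge1\}$ has bounded gaps among the even integers. In the asymmetric case it also has bounded gaps among the odd integers. Together with the long even runs, this gives (a). Taking $A$ to be a sufficiently long even run gives the strengthened form of (b). ∎

**Proposition 3.** *Suppose that the parity $e$ is covered by $K$. If a real sequence $(c_n)_{n\ge2}$ satisfies $R_{k,l}(c)=0$ for all $k,l\in K$, then $c_n=0$ for all $n$ of parity $e$.*

*Proof of Proposition 3.* We first find long intervals on which $c$ vanishes. Following Poincaré's classical method, we pass to recurrences with constant coefficients.

By (a), we can fix $k_0\in K$ of parity $e$ with $k_0\ge3$. For each $r$, choose $l_r\ge r+k_0$ as in (a), and put

$$
d_i^{(r)}=l_r^{-i}\,c_{l_r+2i}.
$$

If $k,l\in K$, $k\le l$ and $k+l=l_r+2i$, the equation $R_{k,l}(c)=0$ reads

$$
\sum_{j=1}^{k-1}\binom{k-1}{j}\frac{(l-1)(l-2)\cdots(l-j)}{l_r^j}\,d^{(r)}_{i-j}=0. \tag{10}
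$$

For fixed $k$ and $i$, the fractions tend to $1$ as $r\to\infty$.

Suppose that the vector $(d^{(r)}_1,\dots,d^{(r)}_{k_0-2})$ is nonzero for infinitely many $r$. Divide $d^{(r)}$ by the norm of this vector, and pass to a subsequence along which the vector converges. For $k=k_0$ and any fixed $i$, the number $l$ in (10) is even and belongs to $K$ once $r$ is large. The extreme coefficients of (10) have nonzero limits, so every $d^{(r)}_i$ converges. The limit $(d_i)_{i\in\mathbb Z}$ is nonzero and satisfies

$$
\sum_{j=1}^{k_0-1}\binom{k_0-1}jd_{i-j}=0,\qquad i\in\mathbb Z.
$$

The characteristic equation is $(1+1/\beta)^{k_0-1}=1$. It has $k_0-2$ distinct roots, so

$$
d_i=\sum_\zeta b_\zeta\beta_\zeta^{\,i},\qquad \beta_\zeta=\frac1{\zeta-1},
$$

where $\zeta$ runs over the $(k_0-1)$th roots of unity other than $1$.

Now take $l=l_r$ and an even $k=2i\in K$ in (10). In the limit we obtain

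$$
\sum_\zeta b_\zeta\Big(\zeta^{-1}(\zeta^2\beta_\zeta)^i-\beta_\zeta^{\,i}\Big)=0. \tag{11}
$$

By (a), this holds for arbitrarily many consecutive values of $i$. After equal bases are collected, each coefficient in (11) must therefore vanish.

Suppose that $\beta_\zeta=\omega^2\beta_\omega$ for two of the roots $\zeta,\omega$. Comparing moduli gives $\omega=\zeta$ or $\omega=\zeta^{-1}$. In the first case $\zeta^2=1$. In the second case $\omega^2\beta_\omega=-\zeta^{-1}\beta_\zeta$. Both cases force $\zeta=\omega=-1$. The coefficient of $\beta_\zeta^{\,i}$ in (11) is thus $-b_\zeta$ if $\zeta\ne-1$, and $-2b_\zeta$ if $\zeta=-1$. Hence all $b_\zeta$ vanish, which is a contradiction.

It follows that $d^{(r)}_1=\dots=d^{(r)}_{k_0-2}=0$ for all large $r$. The exact equations (10) with $k=k_0$ then give $d_i^{(r)}=0$ for $|i|\le r/4$. So the entries of parity $e$ vanish on arbitrarily long and arbitrarily distant intervals.

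Take a distant such interval of length greater than $2\max A$, and let $n$ be the next index of parity $e$ above it. By (b), choose $k\in A$ with $l=n-k+2\in K$. The highest index in $R_{k,l}$ is $n$, and all the others lie in the interval. Hence $c_n=0$, and by induction all higher entries of parity $e$ vanish.

Finally, we descend. If all entries of parity $e$ above $n$ vanish, choose $k\in A$ with $l=n+k-2\in K$. The lowest index in $R_{k,l}$ is $n$, so $c_n=0$. ∎

Two further cases need only a count of degrees.

**Proposition 4.** *We have $g=0$ almost everywhere under either of the following conditions.*

*(i) $\kappa_3\ne0$, and $T_{k,0}(u,0)=0$ for all $k,u\ge0$.*

*(ii) $\kappa_k\ne0$ and $T_{k,0}(1,0)=0$ for all $k\ge2$.*

*Proof of Proposition 4.* In both cases we show that $G$ annihilates a polynomial of each degree.

(i) Put $\sigma=\sqrt{1-ux^2}$. The Taylor series of $\rho_g(\sigma Z+xU)=\sigma\Lambda_{u,0}(x/\sigma,0)$ vanishes. It corresponds to (7) with $v=0$ and with $t_2$ replaced by $0$. Its coefficient of $u^rx^{3r}$ is $(\kappa_3/6)^r\int GQ_r'\,dz$, where $Q_r$ is the coefficient of $t_3^r$ in $Q$. It remains to show that $\deg Q_r=r+1$.

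Set $t=t_3$ and all other $t_k$ to zero. The formal density $f=e^{-t\partial^3}\varphi$ satisfies $wf=-f'+3tf''$, and $f(Q)Q'=\varphi$. With $\psi=-f'/f$, these identities become

$$
w=\psi+3t(\psi^2-\psi'),\qquad \psi(Q)Q'-Q''/Q'=z.
$$

The operator $P\mapsto P+zP'-P''$ preserves degrees. By induction, the coefficients of $t^r$ in $\psi$ and $Q$ therefore have degree at most $r+1$.

Retain only the terms of that degree, and write $s=\psi(Q)$. Then $Q=s+3ts^2$ and $sQ'=z$. Thus $z^2=s^2(1+4ts)$ and $Q'=(1+4ts)^{1/2}$. By Lagrange inversion, the coefficient of $(tz)^r$ in $Q'$ is

$$
\frac{2\cdot4^{r-1}}r\binom{-(r+1)/2}{r-1}\ne0,\qquad r\ge1.
$$

(ii) For $u=1$ and $v=0$, the series $\Delta=q-z$ solves

$$
\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\mathrm{He}_{j-1}(z)\,\mathbb E(\Delta-x\xi)^j=0.
$$

By induction, its coefficient of $x^k$ has degree at most $k-1$. The terms of exactly that degree solve the same equation with $z^{j-1}$ in place of $\mathrm{He}_{j-1}$, namely $\mathbb Ee^{-z(\Delta-x\xi)}=1$. They therefore sum to $z^{-1}\log M(xz)$. Since $\kappa_k\ne0$, the coefficient of $x^k$ in $q_z$ has degree exactly $k-2$. ∎

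### 3.4. Identification Theorems

**Theorem 1.** *Let $\xi$ have an exponential moment, and suppose that it is bounded, or is infinitely divisible, or has $\kappa_3\ne0$. If $h,\tilde h\in\mathcal H_0$ rank $\mathcal P$ alike, there is $\lambda>0$ such that $\tilde h(1)=\lambda h(1)$ and the following holds.*

*(i) If $\xi$ is asymmetric, then $\tilde h=\lambda h$ almost everywhere.*

*(ii) If $\xi$ is symmetric and not Gaussian, then $\tilde h(t)+\tilde h(1-t)=\lambda\big(h(t)+h(1-t)\big)$ almost everywhere.*

*(iii) If $\xi$ is Gaussian, then $\rho_{\tilde h}(Z)=\lambda\rho_h(Z)$.*

*Conversely, in each case these conditions imply that $h$ and $\tilde h$ rank $\mathcal P$ alike, provided that the identity in (i) or (ii) holds at every point.*

*Proof of Theorem 1.* Take $g_\pm$ from Lemma 2, and let $\Lambda^\pm_{u,v}$ be the associated functions. By Lemma 1, $\Lambda^+_{u,v}\Lambda^-_{u,v}=0$ on $[0,1]^2$ for all $u,v$. By Proposition 1, the two Taylor series belong to $\mathbb R[u,v][[x,y]]$. Their product vanishes at all nonnegative integers $u,v$, and hence identically.

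This ring is an integral domain, so one of the two series is zero. Let $g=\tilde h-\lambda h$ be the corresponding function. Its constant term gives $\rho_g(Z)=0$, which proves (iii). If $\kappa_3\ne0$, Proposition 4 gives (i). In the remaining cases, Proposition 1 gives $R_{k,l}(c)=0$ for all $k,l\in K$. Propositions 2 and 3, together with (4), give (i) and (ii).

The converse in (i) is immediate. In (iii), every portfolio has the law of $c+\sigma Z$ for some $c$ and $\sigma\ge0$. In (ii), every portfolio $Y$ is symmetric about some $c$. With $S(w)=\mathbb P(Y-c\ge w)$, we then have

$$
\rho_h(Y)=ch(1)+\int_0^\infty\big(h(S(w))+h(1-S(w))-h(1)\big)\,dw.
$$

This depends only on the quantities in the statement. ∎

The number of assets cannot be bounded in general. If $\xi$ takes finitely many values, portfolios of $d$ assets involve $h$ at only finitely many points. For some markets, however, two assets suffice.

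**Theorem 2.** *Let $\xi$ have an exponential moment, be independent of $Z$, and satisfy $\kappa_k\ne0$ for all $k\ge2$. If $h,\tilde h\in\mathcal H_0$ rank $\{c+aZ+b\xi:c\in\mathbb R,\ a,b\ge0\}$ alike, then $\tilde h=\lambda h$ almost everywhere for some $\lambda>0$.*

*Proof of Theorem 2.* Lemma 2 gives $\Lambda^+_{1,0}(x,0)\Lambda^-_{1,0}(x,0)=0$ for $x\ge0$. One of the two Taylor series vanishes, and Proposition 4(ii) applies. ∎

The identification extends to correlated assets and to observations of optimal decisions.

**Corollary 1.** *Let $\xi$ be bounded and asymmetric.*

*(i) Let the asset losses be $\beta_i\cdot\mathbf f+\xi_i$, with a bounded random factor vector $\mathbf f$ and uniformly bounded loadings $\beta_i$. If short sales are allowed, the conclusion of Theorem 1(i) holds for this market.*

*(ii) Let $h\in\mathcal H_0$ be concave with $h(1)=1$. Let $N_d$ be the set of premium vectors $\pi\in\mathbb R^d$ for which $a=0$ minimizes $\rho_h(\sum_ia_i(\xi_i-\pi_i))$ over $a\ge0$. The no-trade sets $N_1,N_2,\dots$ determine $h$.*

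*Proof of Corollary 1.* (i) The proof of Theorem 1 uses the market only through Lemmas 1 and 2. Pass to a subsequence along which $\beta_i$ converges. Given $a_1,\dots,a_d$, hold these positions in assets far along the subsequence. Sell $\sum a_i$ units of an equally weighted basket of many later assets.

The resulting loss is a copy of $\sum a_i\xi_i$ plus a residual $\Delta$. For fixed $a$, this residual is uniformly bounded and tends to $0$ in probability, so $\mathbb Ee^{|\Delta|}$ can be made arbitrarily close to $1$. By a diagonal choice and the Cauchy–Schwarz inequality, each test loss is again a limit of portfolios as required in Lemma 1.

(ii) For concave $h$, the functional $\rho_h$ is subadditive (Wang, Wang and Wei 2020). Thus $a\mapsto\rho_h(\sum a_i\xi_i)$ is sublinear, and it equals $\max_{\pi\in N_d}a\cdot\pi$ for $a\ge0$. Apply Theorem 1(i), noting that concave members of $\mathcal H_0$ are continuous. ∎

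## 4. Noise-Robust Elicitation and Optimization

### 4.1. Formulation

In this section, $\xi$ is bounded and asymmetric, and its law is known. For $L\ge1$, let $\mathcal H^L$ be the set of $L$-Lipschitz functions $h$ with $h(0)=0$ and $h(1)=1$. No monotonicity or concavity is required.

We use the general decision-making model of Liu, Liu and Wei (2026). Conditionally on the past, the agent selects the option of strictly smaller risk with probability at least $\bar P>1/2$. The bound $\bar P$ is known. If the risks are equal, the answer is arbitrary.

### 4.2. Estimation Method

The procedure rests on a quantitative form of Theorem 1.

**Proposition 5.** *There are an integer $B\ge2$ and constants $C_0,C_1\ge1$, depending only on $L$ and the law of $\xi$, with the following property. For $n\ge B$, put $\eta=n^{-C_0n}$ and $\tau=\eta^{2n+1}$. Let $g$ be $2L$-Lipschitz with $g(0)=g(1)=0$. If*

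$$
|\Lambda_{u,v}(i\eta,j\eta)|\le3\tau\quad\text{for all integers }0\le u,i\le B,\ \ 0\le v,j\le n, \tag{12}
$$

*then $\|g\|_\infty\le C_1n^{-1/2}$.*

*Proof of Proposition 5.* Take a set $A$ that works for both parities in Proposition 2. Choose $n_0\ge2\max A$ so that the strengthened condition (b) holds from $n_0$ on.

Proposition 3 applies to arbitrary real sequences. By linear duality, the forms $R_{k,l}$ with $k,l\in K$ therefore span all finitely supported linear forms. In particular, each of $c_2,\dots,c_{n_0}$ is a fixed finite combination of them. Choose $B$ larger than $n_0$ and than all indices $k,l$ in these combinations. The constants $C$ below do not depend on $C_0$.

*From values to recurrences.* Let $2\le k\le B$ and $2\le l\le n$. The mixed forward difference quotient of $\Lambda_{u,v}$ of order $(k,l)$ and step $\eta$ is an average of $\partial_x^k\partial_y^l\Lambda_{u,v}$ over $[0,k\eta]\times[0,l\eta]$. This rectangle lies in $[0,1/n]^2$. By (12) and Proposition 1(ii),

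$$
|T_{k,l}(u,v)|\le3\tau(2/\eta)^{2n}+2n\eta\,n^{Cn}\le n^{Cn}\eta,\qquad u\le B,\ v\le n.
$$

By Newton's interpolation formula, a polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le2^{m+1}\max_{0\le j\le m}|P(j)|$. Applying this in $u$ and in $v$ gives

$$
|\kappa_k\kappa_lR_{k,l}(c)|\le n^{Cn}\eta. \tag{13}
$$

*From recurrences to moments.* By (13), $|c_m|\le n^{Cn}\eta$ for $m\le n_0$. For $n_0<m\le n$, choose $k\in A$ and $l=m-k+2$ with $|\kappa_l|\ge1$. The highest index in $R_{k,l}$ is $m$. Its coefficients are positive integers with sum at most $(n+1)^B$. Hence

$$
|c_m|\le n^{Cn}\eta+(n+1)^B\max_{m'<m}|c_{m'}|.
$$

Iteration gives $|c_m|\le n^{Cn}\eta$ for all $m\le n$. Expanding monomials in Hermite polynomials, we obtain $|\int z^jG\,dz|\le n^{Cn}\eta$ for $j\le n-2$.

*From moments to the uniform norm.* We have $|G(z)|\le2Le^{-z^2/2}$, and $G$ is $L$-Lipschitz. Put $N=n-1$ and $s_0=\sqrt N/(2e)$. For $|s|\le s_0$, Taylor's formula bounds the Fourier transform by

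$$
|\widehat G(s)|\le n^{Cn}\eta+C\frac{|s|^NN^{N/2}}{N!}\le n^{Cn}\eta+C2^{-N}.
$$

Fix a Schwartz function $\chi$ of integral one whose Fourier transform is supported in $[-1,1]$. Put $\chi_0(z)=s_0\chi(s_0z)$. Then

$$
\|G\|_\infty\le\|G-G*\chi_0\|_\infty+\|G*\chi_0\|_\infty\le\frac C{s_0}+Cs_0\sup_{|s|\le s_0}|\widehat G(s)|\le Cn^{-1/2}+n^{Cn}\eta.
$$

Since $\|g\|_\infty=\|G\|_\infty$, it suffices to take $C_0=C+1$. ∎

**Algorithm 1 (Estimation from portfolio comparisons).** The inputs are $\varepsilon,\delta\in(0,1/2)$.

1. Set $n=\max\{B,\lceil C_1^2\varepsilon^{-2}\rceil\}$, and take $\eta,\tau$ from Proposition 5.
2. Choose $d$ with $L\int|\mathbb P(Z_d\le w)-\Phi(w)|\,dw\le\tau$. Form the portfolios $Z_d+i\eta U+j\eta V$ for all $u,v,i,j$ in (12).
3. For each portfolio, bisect $[-2L,2L]$ until the closed interval retained has length at most $\tau$. At each step, ask the agent to compare the portfolio with a sure loss equal to the midpoint.
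4. Decide each step by a majority of $\lceil2(2\bar P-1)^{-2}\log(N_*/\delta)\rceil$ answers, where $N_*$ is the total number of bisection steps.
5. Return an $\hat h\in\mathcal H^L$ whose risk values lie in all the final intervals. If there is none, return the identity.

### 4.3. Convergence Rate Analysis

**Theorem 3.** *Let $\xi$ be bounded and asymmetric, and let the agent follow the model of Section 4.1 with $h\in\mathcal H^L$. Algorithm 1 asks at most*

$$
\frac{C}{(2\bar P-1)^2}\,\varepsilon^{-8}\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta}
$$

*questions, where $C$ depends only on $L$ and the law of $\xi$. With probability at least $1-\delta$, we have $\|\hat h-h\|_\infty\le\varepsilon$.*

*On this event, consider any decision problem whose losses lie in an interval of length $D$, and any scenario $E$ of positive probability. Every policy that is $\varepsilon'$-optimal for $\rho_{\hat h|E}$ is $(\varepsilon'+2D\varepsilon)$-optimal for $\rho_{h|E}$.*

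*Proof of Theorem 3.* The integer $d$ exists by the central limit theorem and dominated convergence. Each portfolio $Y$ in Step 2 has mean zero and variance at most $2$, so $|\rho_h(Y)|\le L\,\mathbb E|Y|\le2L$.

There are $O(n^2)$ portfolios, and each needs $O(\log(1/\tau))=O(n^2\log n)$ bisection steps. Thus $N_*=O(n^4\log n)$, which gives the stated number of questions.

If the agent is indifferent at a step, both closed halves contain the true value. Otherwise, the Azuma–Hoeffding inequality shows that the majority fails with probability at most $\delta/N_*$. With probability at least $1-\delta$, all final intervals therefore contain the true values, and $h$ is feasible in Step 5.

On this event, $g=\hat h-h$ satisfies $|\rho_g(Y)|\le\tau$ for all the portfolios. The function $g$ is $2L$-Lipschitz, and convolution does not increase the $L^1$ distance between distribution functions. Replacing $Z_d$ by $Z$ thus changes $\rho_g$ by at most $2\tau$. Hence (12) holds, and Proposition 5 gives $\|g\|_\infty\le\varepsilon$.

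Finally, $g(0)=g(1)=0$ implies $|\rho_{g|E}(Y)|\le D\varepsilon$ whenever $Y$ lies in an interval of length $D$. Apply this to the chosen policy and to any competitor. ∎

## 5. Examples

**Example 1 (Symmetry can hide the right decision).** Let

$$
h_1(t)=\min\{4t/3,1\},\qquad h_2(t)=\tfrac23t+\tfrac13\min\{4t,1\}.
$$

These define the coherent risk measures $\mathrm{ES}_{1/4}$ and $\frac23\mathbb E+\frac13\mathrm{ES}_{3/4}$. Since $h_1(t)+h_1(1-t)=h_2(t)+h_2(1-t)$, no portfolio question in a symmetric market separates them. Yet they value a unit loss of probability $1/4$ at $1/3$ and $1/2$, respectively. They disagree about insuring it for a premium of $5/12$, and either agent loses $1/12$ from the wrong recommendation. Thus Theorem 3 fails in every symmetric market when $L\ge2$.

**Example 2 (One scenario restores identification).** Let the asset losses $Z_1,Z_2$ be independent standard normals. Unconditional choices reveal only $(h(1),\rho_h(Z))$, up to scale. Now let the agent rank the same portfolios by $\rho_{h|E}$, where $E=\{Z_2>0\}$.

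Given $E$, the loss $Z_2$ is half-normal. Its even moments are rational, and its odd moments are rational multiples of $m=\sqrt{2/\pi}$. Its $k$th cumulant is therefore a rational polynomial in $m$ with leading term $(-1)^{k-1}(k-1)!\,m^k$. Since $\pi$ is transcendental, no cumulant vanishes. By Theorem 2, the conditional choices identify $h\in\mathcal H_0$ almost everywhere, up to scale.

**Example 3 (An endpoint condition is needed).** Let the asset loss take the values $-1,\frac12,1$ with probabilities $\frac25,\frac25,\frac15$. This law is asymmetric, but its mean is the midpoint of its range. The riskmetrics $\mathbb E$ and $\frac12(\operatorname{ess\,sup}+\operatorname{ess\,inf})$ then agree on all portfolios. Hence $\mathcal H_0$ cannot be replaced by $\mathcal H$ in Theorem 1.

## 6. Conclusion

For bounded i.i.d. assets and distortions that are Hölder continuous at the endpoints, portfolio choices identify the riskmetric exactly when the asset law is asymmetric. For normalized Lipschitz distortions, polynomially many noisy comparisons then suffice, and the estimate transfers to all later decision problems with bounded losses.

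Several questions remain. Theorem 1 does not cover heavy tails, or unbounded laws that have zero skewness and are not infinitely divisible. Theorem 3 counts questions only, and we do not claim that its exponent is optimal. Its portfolios may contain exponentially many assets in a power of $1/\varepsilon$, and its risk gaps may be exponentially small. It therefore gives no polynomial guarantee for logistic noise, where answers become uninformative near indifference.
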